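# Optimal replacements for first countability in continuity conditions weaker than lower semi-continuity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Westerhout, Guo and Nguyen recorded fourteen implications between sequential and topological weakenings of lower semi-continuity that hold on first countable domains. We determine the Hausdorff domains on which each one holds, both at a point and over the entire domain. Two of the characterizations assume that the domain is regular. For three implications, necessity assumes that the domain is smaller than the least measurable cardinal. We show that regularity cannot be dropped, and that the size restriction can be dropped only if there are no measurable cardinals. With no side condition, all fourteen implications hold on a Hausdorff space iff it is strongly Fréchet. On the unit ball of a Banach space with the weak topology, all fourteen hold if the space contains no copy of $\ell^1$, and all fourteen fail otherwise.

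## 1. Introduction

Existence theorems in optimization are often proved under conditions weaker than lower semi-continuity (`LSC`); see, e.g., [2, 7, 11, 19]. Most such conditions come in two forms. The sequential form is usually easier to verify, while the topological form is the one that combines with compactness.

Westerhout, Guo and Nguyen [20] organized these conditions into two implication diagrams, one at a point and one over the entire domain. The conditions form thirteen sequential–topological pairs. When the domain is first countable ($N_1$), the sequential member of each pair implies the topological one. For one pair, the converse also uses $N_1$. We call these fourteen statements the *$N_1$ implications*.

First countability already fails for the weak topology on the unit ball of a non-separable Hilbert space. In this work, we ask how far it can be weakened in each $N_1$ implication. We answer with a sufficient condition on the domain, together with a construction of a bounded counter example on every domain that violates it, subject to the side conditions in Section 1.3.

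### 1.1. Known results

Several $N_1$ implications go back to Morgan and Scalzo [9, 11], and a related one to Bottaro Aruffo and Bottaro [1]. Counter examples on particular spaces appear in [1, 10, 20]. For `LSC` itself, it is folklore that sequences suffice exactly at Fréchet points and, over the entire domain, exactly on sequential spaces. For the other conditions, we know of no earlier characterization. Details are collected in the Appendix.

Most of the classes that we obtain were introduced for other purposes. Strongly Fréchet spaces come from the study of quotient maps [8, 16]. Tanaka's condition [17] and Mynard's strongly sequential spaces [12, 13] come from the study of products of sequential spaces.

### 1.2. New results

At a point, the optimal hypothesis is essentially either the Fréchet or the strong Fréchet property. Sufficiency is routine there, and the work lies in necessity.

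Over the entire domain, the implications separate into eight distinct classes, and similar conditions behave differently. For example, on a regular domain, `LSC` from above passes from sequences to nets iff the domain is strongly sequential. This class contains every compact Hausdorff sequential space, even those on which the pointwise implication fails. If "decreasing" is replaced by "strictly decreasing" in the definition, the class shrinks to the strongly Fréchet spaces, at least below the first measurable cardinal.

### 1.3. Cases that are not considered

All domains are Hausdorff. Some separation is needed even under $N_1$: on the indiscrete two-point space, a non-constant function is `SDSC`, but a one-term net shows that it is not `DSC`. The entries of Table 1 marked † assume that the domain is smaller than the least measurable cardinal, and those marked ‡ assume that it is regular. We prove that these entries become false without their assumptions, but we do not characterize those cases.

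Section 2 contains definitions and reformulations, Section 3 states the results, and Section 4 proves them.

## 2. Definitions

Let $\mathcal X$ be a non-empty Hausdorff space. For $A\subseteq\mathcal X$, write $\overline A$ for the closure and $A^s$ for the set of limits of sequences in $A$.

A *tower* $\mathbf A=(A_n)_{n\ge1}$ is a decreasing sequence of sets. It is *free* if $\bigcap_nA_n=\emptyset$. Put
$$\operatorname{adh}\mathbf A=\bigcap_n\overline{A_n},\qquad S(\mathbf A)=\bigcap_nA_n^s,\qquad L(\mathbf A)=\{x: x_n\to x\text{ for some }x_n\in A_n\}.$$
Then $\bigcap_nA_n\subseteq L(\mathbf A)\subseteq S(\mathbf A)\subseteq\operatorname{adh}\mathbf A$. If a convergent sequence has infinitely many terms in each $A_n$, its limit is in $L(\mathbf A)$. Both $\operatorname{adh}$ and $L$ commute with finite termwise unions of towers.

A point $x$ is:

- **Fréchet** iff $x\in\overline A$ implies $x\in A^s$, for every set $A$;
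- **strongly Fréchet** iff $x\in\operatorname{adh}\mathbf A$ implies $x\in L(\mathbf A)$, for every tower $\mathbf A$;
- **sequentially isolated** iff every sequence converging to $x$ is eventually equal to $x$.

The space is (strongly) Fréchet iff all of its points are. Further, $\mathcal X$ is:

- **sequential** iff every set with $A^s=A$ is closed;
- **(T)** iff $\operatorname{adh}\mathbf A\subseteq\overline{L(\mathbf A)}$ for every tower;
- **strongly sequential** iff it is sequential and (T);
- **(W)** iff $S(\mathbf A)=\emptyset$ implies $\operatorname{adh}\mathbf A=\emptyset$, for every tower;
- **(R)** iff every point is Fréchet or sequentially isolated.

In a regular space, intersecting a tower with closed neighbourhoods shows that (T) is equivalent to Tanaka's condition [17]: $\operatorname{adh}\mathbf A\neq\emptyset$ implies $L(\mathbf A)\neq\emptyset$. In particular, regular sequentially compact spaces are (T). We also use the standard fact that, in a sequential space, each point of $\overline A$ is in the closure of a countable subset of $A$.

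We call a set **small** if every countably complete ultrafilter on it is principal. Equivalently, its cardinality is less than the least measurable cardinal, if there is one.

### 2.1. Continuity conditions

Let $f:\mathcal X\to\overline{\mathbb R}$, $m=\inf_{\mathcal X}f$ and $M=\{f=m\}$. As in [20], $\liminf_{z\to x}f(z)=\sup_U\inf_Uf$, where $U$ ranges over the neighbourhoods of $x$. "Decreasing" means non-increasing. A net $(t_\alpha)$ is strictly decreasing if $t_\beta<t_\alpha$ whenever $\beta\ge\alpha$ and $\beta\ne\alpha$.

The thirteen pairs are defined at $x$ as follows, with the sequential member in brackets. In items 1–7, the sequential member is obtained by quantifying over all $x_n\to x$, replacing $\liminf_{z\to x}f(z)$ by $\liminf_nf(x_n)$, and replacing "near $x$" by "at $x_n$ for all large $n$". In items 6 and 7, $y$ does not depend on the sequence.

1. `LSC` [`SLSC`]: $f(x)\le\liminf_{z\to x}f(z)$.
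2. `LPC` [`SLPC`]: $f(y)<\liminf_{z\to x}f(z)$ whenever $f(y)<f(x)$.
3. `WLC` [`SWLC`]: $f\ge f(y)$ near $x$ whenever $f(y)<f(x)$.
4. `LQC` [`SLQC`]: $f(y)\le\liminf_{z\to x}f(z)$ whenever $f(y)<f(x)$.
5. `PLC` [`SPLC`]: $f\ge f(y)$ near $x$ whenever $f(y)<f(y')<f(x)$ for some $y'$.
6. `TLC` [`STLC`]: $x\in M$, or there is a $y$ with $f>f(y)$ near $x$.
7. `TWLC` [`STWLC`]: there is a $y$ with $f(y)\le\liminf_{z\to x}f(z)$ (cf. [20, prop 2.1]).
8. `SM` [`LM`]: $f(x)\le\lim_\alpha f(x_\alpha)$ for every net [sequence] $x_\alpha\to x$ with decreasing values. `LM` is also known as `LSC` from above.
9. `DSC` [`SDSC`]: as in item 8, with strictly decreasing values.
10. `BLSCA` [`BSLSCA`]: for some $a>m$, item 8 holds for the nets [sequences] with values at most $a$.
11. `UBLSCA` [`UBSLSCA`]: item 10 holds at every point with the same $a$. This pair has no pointwise version.
12. `RGI` [`ISLSC`]: $x\in M$, or $\liminf_{z\to x}f(z)>m$ [no minimizing sequence converges to $x$].
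13. `QRGI` [`SQRGI`]: as in item 12, with $M$ replaced by $\overline M$ [by $M^s$].

For $f\equiv\infty$, the two members of each pair agree, so we assume $m<\infty$ from now on. The following implications from [20, sec 4] hold over the entire domain, and also at a point once item 11 is omitted:
$$\begin{gathered}
\mathtt{SLSC}\Rightarrow\mathtt{SLPC}\Rightarrow\mathtt{SWLC}\Rightarrow\mathtt{SLQC}\Rightarrow\mathtt{SPLC},\qquad \mathtt{SLPC}\Rightarrow\mathtt{STLC}\Rightarrow\mathtt{STWLC},\\
\mathtt{SLPC}\Rightarrow\mathtt{LM}\Rightarrow\mathtt{UBSLSCA}\Rightarrow\mathtt{BSLSCA}\Rightarrow\mathtt{ISLSC},\qquad \mathtt{LM}\Rightarrow\mathtt{SDSC}\Rightarrow\mathtt{SQRGI},\\
\mathtt{LSC}\Rightarrow\mathtt{LPC}\Rightarrow\mathtt{SM}\Rightarrow\mathtt{UBLSCA}\Rightarrow\mathtt{BLSCA}\Leftrightarrow\mathtt{RGI}\Rightarrow\mathtt{TLC}\Rightarrow\mathtt{TWLC},\\
\mathtt{WLC}\Rightarrow\mathtt{LQC}\Rightarrow\mathtt{PLC}\Rightarrow\mathtt{DSC}\Rightarrow\mathtt{QRGI}\Rightarrow\mathtt{TWLC},\qquad\mathtt{RGI}\Rightarrow\mathtt{QRGI}.
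\end{gathered}\tag{2.1}$$

### 2.2. Equivalent definitions

**Proposition 2.1.** *At $x$, the function $f$ is:*

1. `LSC` *iff $x\notin\overline{\{f\le t\}}$ whenever $t<f(x)$;*
2. `LPC` *iff $x\notin\overline{\{f\le f(y)\}}$ whenever $f(y)<f(x)$;*
3. `WLC` *iff $x\notin\overline{\{f<f(y)\}}$ whenever $f(y)<f(x)$;*
4. `LQC` *iff $x\notin\overline{\{f\le t\}}$ whenever $t<f(y)<f(x)$ for some $y$;*
5. `PLC` *iff $x\notin\overline{\{f<f(y)\}}$ whenever $f(y)<f(y')<f(x)$ for some $y'$;*
6. `TLC` *iff $x\notin\overline M\setminus M$, provided that $M\ne\emptyset$.*

*The sequential members are characterized by replacing each closure $\overline A$ with $A^s$.*

*Proof.* We have $x\notin A^s$ iff every sequence converging to $x$ is eventually outside $A$. Given this, everything is immediate except the "if" part of item 2 (cf. [10, 11]). Let $f(y)<f(x)$. If $f(y)<f(y')<f(x)$ for some $y'$, the condition for $y'$ bounds the lower limit below by $f(y')$. Otherwise, $f(z)>f(y)$ forces $f(z)\ge f(x)$, and the condition for $y$ bounds it below by $f(x)$. ∎

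For $c\in[-\infty,\infty)$, choose reals $c_n$ strictly decreasing to $c$, and define towers $\mathbf E^c$ and $\mathbf D^c$ by
$$E_n^c=\{c\le f<c_n\},\qquad D_n^c=\{c<f<c_n\}.$$
Their sets $\operatorname{adh}$, $S$ and $L$ do not depend on the choice of $(c_n)$.

**Proposition 2.2.** *At $x$, the function $f$ is:*

1. `SM` *iff $x\notin\operatorname{adh}\mathbf E^c$ for all $c<f(x)$;*
2. `DSC` *iff $x\notin\operatorname{adh}\mathbf D^c$ for all $c<f(x)$;*
3. `BLSCA` *iff, for some $a>m$, $x\notin\operatorname{adh}\mathbf E^c$ for all $c<\min\{a,f(x)\}$;*
4. `RGI` *iff $x\notin\operatorname{adh}\mathbf E^m\setminus M$;*
5. `QRGI` *iff $x\notin\operatorname{adh}\mathbf E^m\setminus\overline M$.*

*It is* `UBLSCA` *iff one $a$ serves in item 3 for every $x$. The sequential members are characterized by replacing $\operatorname{adh}$ with $L$ and $\overline M$ with $M^s$.*

*Proof.* Items 4 and 5 restate the definitions. For items 1 and 2, fix $c<f(x)$.

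A net $x_\alpha\to x$ with values decreasing to $c$ is eventually in each $E_n^c$. If the values decrease strictly, none equals $c$. Indeed, if $f(x_\alpha)=c$, then $\alpha$ is the only index above $\alpha$, so $x_\alpha=x$, contrary to $c<f(x)$. Such a net is thus eventually in each $D_n^c$. The same applies to sequences.

Conversely, let $x\in\operatorname{adh}\mathbf D^c$. Consider the pairs $(z,U)$, where $U$ is a neighbourhood of $x$ and $z\in U\cap D_1^c$. Put $(z,U)<(z',U')$ iff $U'\subseteq U$ and $f(z')<f(z)$. This order is directed because every neighbourhood of $x$ meets every $D_n^c$. The net $(z,U)\mapsto z$ converges to $x$, with values strictly decreasing to $c$.

If $x\in\operatorname{adh}\mathbf E^c$, then either $x\in\operatorname{adh}\mathbf D^c$, or $x$ is the limit of a net in $\{f=c\}$. Finally, a sequence $x_n\in E_n^c$ has a subsequence whose values are constantly $c$ or strictly decrease to $c$, and only the latter occurs when $x_n\in D_n^c$. This proves items 1 and 2.

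Item 3 and its uniform version follow by passing to a tail of the net in one direction, and by decreasing $a$ slightly in the other. ∎

**Proposition 2.3.** *If $M\neq\emptyset$, then $f$ is* `TWLC` *and* `STWLC`*. If $M=\emptyset$, then at $x$,*
$$\mathtt{TLC}\Leftrightarrow\mathtt{TWLC}\Leftrightarrow x\notin\operatorname{adh}\mathbf E^m,\qquad \mathtt{STLC}\Leftrightarrow\mathtt{STWLC}\Leftrightarrow x\notin S(\mathbf E^m).$$

*Proof.* For the first claim, take $y\in M$. Now let $M=\emptyset$, and write $E_n^m=\{f<m_n\}$. If $y$ witnesses `TWLC`, then $m_n<f(y)$ for some $n$, so $x\notin\overline{E_n^m}$. If $x\notin\overline{E_n^m}$, then any $y\in E_n^m$ witnesses `TLC`. The sequential case is identical, with $(E_n^m)^s$ in place of the closure. ∎

Every tower $\mathbf A$ of non-empty sets arises from a function. Put
$$f_{\mathbf A}(z)=\inf\big(\{1\}\cup\{2^{-n}:z\in A_n\}\big).$$
For this function, with $c_n=2^{1-n}$,
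$$m=0,\qquad M=\bigcap_nA_n,\qquad\mathbf E^0=\mathbf A.\tag{2.2}$$

## 3. Implication table and diagram

We say that $\mathtt P\Rightarrow\mathtt Q$ *holds at $x$* if every $f$ that is `P` at $x$ is `Q` at $x$. It *holds over $\mathcal X$* if every $f$ that is `P` everywhere is `Q` everywhere.

**Theorem 3.1.** *Let $\mathcal X$ be Hausdorff and $x\in\mathcal X$. The equivalences in Table 1 hold, where necessity in the entries marked † assumes that $\mathcal X$ is small, and sufficiency in the entries marked ‡ assumes that $\mathcal X$ is regular. Every necessity statement is witnessed by bounded real-valued functions.*

| Implication | holds at $x$ iff $x$ is | holds over $\mathcal X$ iff $\mathcal X$ is |
|---|---|---|
| `SLSC` ⇒ `LSC`, `SLPC` ⇒ `LPC` | Fréchet | sequential |
| `SWLC` ⇒ `WLC`, `SLQC` ⇒ `LQC`, `SPLC` ⇒ `PLC` | Fréchet | Fréchet |
| `STLC` ⇒ `TLC` | Fréchet | sequential and (W) |
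| `STWLC` ⇒ `TWLC` | Fréchet † | (W) |
| `LM` ⇒ `SM` | strongly Fréchet | strongly sequential ‡ |
| `UBSLSCA` ⇒ `UBLSCA` | not applicable | strongly sequential ‡ |
| `BSLSCA` ⇒ `BLSCA`, `ISLSC` ⇒ `RGI` | strongly Fréchet | strongly sequential |
| `SDSC` ⇒ `DSC` | strongly Fréchet † | strongly Fréchet † |
| `SQRGI` ⇒ `QRGI` | strongly Fréchet † | (T) |
| `QRGI` ⇒ `SQRGI` | Fréchet or sequentially isolated | (R) |

**Table 1. Optimal replacements for $N_1$.** Each implication in a row is characterized separately.

**Corollary 3.2.** *All fourteen $N_1$ implications hold over a Hausdorff space iff it is strongly Fréchet.*

The side conditions in Theorem 3.1 are needed.

**Theorem 3.3.**

1. *If there is a measurable cardinal, then there is a regular Hausdorff space that is not Fréchet, on which every function is* `DSC`*,* `QRGI` *and* `TWLC`*. Hence each entry marked † is valid for all Hausdorff spaces iff there is no measurable cardinal.*
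2. *There is a Hausdorff strongly sequential space with a bounded* `LM` *function that is not* `UBLSCA`*. Hence both entries marked ‡ fail without regularity.*

**Proposition 3.4.** *The eight properties in the last column of Table 1 are related as follows. No implication holds other than those given by paths in the diagram, even among small regular spaces.*
$$\begin{array}{ccccc}
\text{strongly Fréchet}&\Rightarrow&\text{strongly sequential}&\Rightarrow&\text{(T)}\\
\Downarrow&&\Downarrow&&\Downarrow\\
\text{Fréchet}&\Rightarrow&\text{sequential and (W)}&\Rightarrow&\text{(W)}\\
\Downarrow&&\Downarrow&&\\
\text{(R)}&&\text{sequential}&&
\end{array}$$

On balls with the weak topology, the eight classes collapse to one.

**Corollary 3.5.** *Let $\mathcal X$ be the closed unit ball of a real Banach space $E$, with the weak topology. If $E$ contains no isomorphic copy of $\ell^1$, then every $N_1$ implication holds over $\mathcal X$, and every pointwise one holds at each point. Otherwise, every $N_1$ implication fails over $\mathcal X$, and every pointwise one fails at $0$.*

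## 4. Proofs

### 4.1. Implications at a point

We begin with three constructions, which are used again in Section 4.2.

**Lemma 4.1.** *Let $x\in\overline A\setminus A^s$. There are functions with finitely many real values that are, respectively:*

1. `SLSC` *at $x$ (everywhere, if $A^s=A$), but not* `TLC` *at $x$;*
2. `SWLC` *everywhere, but not* `LQC` *at $x$;*
3. `SPLC` *everywhere, but not* `PLC` *at $x$.*

*Proof.* We use Proposition 2.1. For item 1, take $f=0$ on $A$ and $f=1$ elsewhere.

The set $A$ is infinite. Fix distinct $p,q\in A$ and put $A'=A\setminus\{p,q\}$, so that $x\in\overline{A'}$.

For item 2, take $f=0$ on $A'$, $f=1$ on $A^s\setminus A'$, and $f=2$ elsewhere. All three values occur. `SWLC` requires only that no sequence in $A'$ converge to a point with value $2$, which is true. `LQC` at $x$ would require $x\notin\overline{A'}$.

For item 3, take $f=0$ on $A'$, $f(p)=1$, $f=2$ on the rest of $A^s$, and $f=3$ elsewhere. All four values occur. `SPLC` requires only that no sequence in $A'$ converge to a point with value $3$, which is true. `PLC` at $x$ would require $x\notin\overline{A'}$. ∎

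**Lemma 4.2.** *Let $\mathbf B$ be a free tower of countable sets, let $Z$ be a closed set disjoint from $B_1$, and let $x\in\operatorname{adh}\mathbf B\setminus Z$. There is an $f:\mathcal X\to[0,1]$ that is* `LM` *at every point outside $L(\mathbf B)\setminus Z$, but not* `QRGI` *at $x$.*

*Proof.* Enumerate $B_1$ as $b_1,b_2,\dots$ without repetition, and let $n(k)$ be the largest $n$ with $b_k\in B_n$. Define
$$f(z)=\begin{cases}0& z\in Z,\\ 2^{-n(k)}(1-2^{-k})& z=b_k,\\ 1&\text{otherwise.}\end{cases}$$
Then $m=0$, $M=Z$, and $f<2^{-n}$ on $B_n$. Thus $f$ is not `QRGI` at $x$.

The values on $B_n\setminus B_{n+1}$ lie in $[2^{-n-1},2^{-n})$ and increase strictly with $k$. Hence $f$ is injective on $B_1$, and its range meets each $[\delta,1]$, $\delta>0$, in a well-ordered set.

Let $z_j\to z$ with decreasing values. Suppose first that the values are eventually equal to some $c$. If $c=1$, then $f(z)\le c$ trivially. If $c<1$, then $\{f=c\}$ is $Z$ or a singleton, so it is closed and $f(z)=c$.

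Otherwise, the values are positive and tend to $0$. The sequence is then eventually in each $B_n$, so $z\in L(\mathbf B)$. If $z\notin L(\mathbf B)\setminus Z$, this gives $f(z)=0$, as required. ∎

The first case of the next lemma is the classical extraction of a fan from a Fréchet space. The second uses a maximal disjoint family of open sets, as in Terada's argument on remote points [18].

**Lemma 4.3.** *Suppose that either*

1. *$x$ is Fréchet but not strongly Fréchet, or*
2. *$x$ is not Fréchet and $\mathcal X$ is small.*

*Then there is a free tower $\mathbf B$ with*
$$x\in\operatorname{adh}\mathbf B\setminus B_1,\qquad L(\mathbf B)\cap(B_1\cup\{x\})=\emptyset.$$
*In case 1, $B_1$ is countable. In case 2, $x\notin B_1^s$.*

*Proof.* (1) Take $\mathbf A$ with $x\in\operatorname{adh}\mathbf A\setminus L(\mathbf A)$. Since $x\notin\bigcap_nA_n$, we may discard finitely many terms and assume $x\notin A_1$. For each $n$, choose a sequence $\sigma_n$ in $A_n$ converging to $x$. Let $\nu:\mathbb N\to\mathbb N$ take each value infinitely often.

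Recursively choose a term $p_k$ of $\sigma_{\nu(k)}$, of index at least $k$, and an open set $V_k\ni p_k$, such that
$$p_k\notin\overline{V_1}\cup\dots\cup\overline{V_{k-1}},\qquad x\notin\overline{V_k}.$$
This is possible because $\sigma_{\nu(k)}\to x$ and $\mathcal X$ is Hausdorff. Put $B_n=\{p_k:\nu(k)\ge n\}\subseteq A_n$.

The $p_k$ are distinct, so $\mathbf B$ is free. Those with $\nu(k)=n$ converge to $x$, so $x\in\operatorname{adh}\mathbf B$. Also $x\notin L(\mathbf B)$, since $L(\mathbf B)\subseteq L(\mathbf A)$. Finally, $V_k$ contains no $p_j$ with $j>k$. It therefore misses $B_n$ for large $n$, and $p_k\notin L(\mathbf B)$.

(2) Take $A$ with $x\in\overline A\setminus A^s$. Let $(U_i)_{i\in I}$ be a maximal family of pairwise disjoint, non-empty, relatively open subsets of $A$ with $x\notin\overline{U_i}$. Each point of $A$ has a neighbourhood whose closure misses $x$. By maximality, $\bigcup_iU_i$ is therefore dense in $A$.

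Call $J\subseteq I$ *positive* if $x\in\overline{\bigcup_{i\in J}U_i}$. Then $I$ is positive and no finite set is. If a union of two sets is positive, then so is one of them. We claim that there is a free tower $(J_n)$ of positive sets.

If every positive set splits into two disjoint positive sets, we obtain pairwise disjoint positive sets $P_1,P_2,\dots$ and take $J_n=\bigcup_{k\ge n}P_k$. Otherwise, some positive $J$ does not split, and its positive subsets form a non-principal ultrafilter on $J$. Since $|J|\le|\mathcal X|$, this ultrafilter is not countably complete, so it contains a free tower. This proves the claim.

Put $B_n=\bigcup_{i\in J_n}U_i\subseteq A$. Then $\mathbf B$ is free, $x\in\operatorname{adh}\mathbf B$, and $x\notin B_1^s$. If $z\in U_i$, choose $n$ with $i\notin J_n$. Since $U_i$ is open in $A$ and misses $B_n$, we have $z\notin\overline{B_n}$. Thus $L(\mathbf B)\cap B_1=\emptyset$. ∎

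We now verify the middle column of Table 1, leaving its last row until the end.

**Sufficiency.**
At a Fréchet point, membership of $\overline A$ and of $A^s$ agree, as do membership of $\operatorname{adh}\mathbf A$ and of $S(\mathbf A)$. Propositions 2.1 and 2.3 then give the first four rows. At a strongly Fréchet point, membership of $\operatorname{adh}\mathbf A$ and of $L(\mathbf A)$ also agree, and Proposition 2.2 gives the other rows.

**Necessity of the Fréchet property.**
Suppose that $x$ is not Fréchet. By (2.1), item 1 of Lemma 4.1 refutes the implications from `SLSC`, `SLPC`, `STLC`, `LM`, `BSLSCA` and `ISLSC`. Item 2 refutes those from `SWLC` and `SLQC`, and item 3 refutes the one from `SPLC`.

If $\mathcal X$ is small, take $\mathbf B$ from case 2 of Lemma 4.3. Since $x\notin B_1^s$, the function $f_{\mathbf B}$ is `SLSC` at $x$. By (2.2) and Proposition 2.3, it is not `TWLC` at $x$. This refutes the implications from `STWLC`, `SDSC` and `SQRGI`.

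**Necessity of the strong Fréchet property.**
Suppose that $x$ is Fréchet but not strongly Fréchet. Apply Lemma 4.2, with $Z=\emptyset$, to the tower from case 1 of Lemma 4.3. The resulting function is `LM` but not `QRGI` at $x$. By (2.1), this refutes the implications from `LM`, `BSLSCA`, `ISLSC`, `SDSC` and `SQRGI`.

**(`QRGI`) ⇒ (`SQRGI`).**
At a Fréchet point, this follows from Proposition 2.2 and $L(\mathbf E^m)\subseteq\operatorname{adh}\mathbf E^m$. At a sequentially isolated point, $x\in L(\mathbf E^m)$ forces $x\in M$, so every function is `SQRGI` there.

If $x$ is neither, take $A$ with $x\in\overline A\setminus A^s$, and distinct points $x_k\to x$. Put $B_n=A\cup\{x_k:k\ge n\}$. Then
$$\bigcap_nB_n=A,\qquad\operatorname{adh}\mathbf B=\overline A\cup\{x\}=\overline A,\qquad x\in L(\mathbf B)\setminus A^s.$$
By (2.2), $f_{\mathbf B}$ is `QRGI` everywhere but not `SQRGI` at $x$.

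### 4.2. Implications over the entire domain

We turn to the last column of Table 1. Its second and last rows are already proved, since the relevant counter examples above satisfy their premises everywhere.

If $\mathcal X$ is not sequential, item 1 of Lemma 4.1 gives a function that is `SLSC` everywhere but not `TLC`. By (2.1), we obtain:

(∗) *Each of the implications from* `SLSC`*,* `SLPC`*,* `STLC`*,* `LM`*,* `UBSLSCA`*,* `BSLSCA` *and* `ISLSC` *forces $\mathcal X$ to be sequential.*

**(`SLSC`) ⇒ (`LSC`) and (`SLPC`) ⇒ (`LPC`).**
By Proposition 2.1, the premises say that the sets $\{f\le t\}$ are sequentially closed, for all $t$ and for all $t\in f(\mathcal X)$, respectively. The conclusions say that the same sets are closed. Sequentiality therefore suffices, and it is necessary by (∗).

**(`STWLC`) ⇒ (`TWLC`) and (`STLC`) ⇒ (`TLC`).**
If $M=\emptyset$, both implications follow from (W) and Proposition 2.3. If $M\ne\emptyset$, the first is trivial, and the second says that $M$ is closed whenever it is sequentially closed. This proves sufficiency.

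If (W) fails for a tower $\mathbf A$, then $\mathbf A$ is free, and $f_{\mathbf A}$ is `STLC` everywhere but not `TWLC`. Together with (∗), this proves necessity.

**(`SQRGI`) ⇒ (`QRGI`).**
The premise says that $L(\mathbf E^m)\subseteq M^s$. Under (T), this gives $\operatorname{adh}\mathbf E^m\subseteq\overline M$, which is the conclusion.

Conversely, let $Z=\overline{L(\mathbf A)}$ and suppose that $x\in\operatorname{adh}\mathbf A\setminus Z$. Put $B_n=A_n\cup Z$. Then $L(\mathbf B)=Z=\bigcap_nB_n$. Thus $f_{\mathbf B}$ is `SQRGI` everywhere, but not `QRGI` at $x$.

**(`ISLSC`) ⇒ (`RGI`) and (`BSLSCA`) ⇒ (`BLSCA`): sufficiency.**
Let $\mathcal X$ be strongly sequential and $f$ be `ISLSC`. Then $M^s\subseteq L(\mathbf E^m)\subseteq M$, so $M$ is closed. By (T), $\operatorname{adh}\mathbf E^m\subseteq M$, and $f$ is `RGI`. The second implication follows from the first by (2.1).

**(`LM`) ⇒ (`SM`) and (`UBSLSCA`) ⇒ (`UBLSCA`): sufficiency.**
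The level sets of an `LM` function above its infimum need not be sequentially closed, so the previous argument does not apply directly. We first pass to a countable intersection of closed neighbourhoods on which the relevant level is the lowest one.

Let $\mathcal X$ be regular and strongly sequential, and let $a\in(-\infty,\infty]$. Assume that
$$f\le c\ \text{ on }L(\mathbf E^c),\qquad\text{for all }c<a.\tag{4.1}$$
By Proposition 2.2, it suffices to prove (4.1) with $\operatorname{adh}$ in place of $L$. The case $a=\infty$ gives the first implication.

Let $x\in\operatorname{adh}\mathbf E^{b}$ with $b<a$, and put
$$C=\{d\in[-\infty,\infty):x\in\operatorname{adh}\mathbf E^d\},\qquad c=\inf C\le b.$$
We first note that $c\in C$. Given $t>c$, choose $d\in C$ with $d<t$. Then $x$ is in the closure of $\{d\le f<t\}$, which is contained in $\{c\le f<t\}$.

For each $d\in[-\infty,c)$, we have $d\notin C$. By regularity, there are $t_d>d$ and a closed neighbourhood $V_d$ of $x$ such that
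$$f(V_d)\cap[d,t_d)=\emptyset.$$
The Sorgenfrey line is hereditarily Lindelöf, so countably many of the intervals $[d,t_d)$ cover $[-\infty,c)$. Taking finite intersections of the corresponding $V_d$, we obtain closed neighbourhoods $U_1\supseteq U_2\supseteq\cdots$ of $x$ with
$$f\ge c\quad\text{on }G=\bigcap_nU_n.$$
If $c=-\infty$, we simply take $U_n=\mathcal X$.

Put $F=G\cap\{f=c\}$. By (4.1),
$$G\cap L(\mathbf E^c)\subseteq F.\tag{4.2}$$
Since $G$ is closed, $F^s\subseteq G\cap L(\mathbf E^c)$. Thus $F$ is sequentially closed, and hence closed.

Now let $B_n=U_n\cap E_n^c$. Since $c\in C$ and each $U_n$ is a neighbourhood of $x$, we have $x\in\operatorname{adh}\mathbf B$. Since each $U_n$ is closed, $L(\mathbf B)\subseteq G\cap L(\mathbf E^c)$. By (T) and (4.2),
$$x\in\overline{L(\mathbf B)}\subseteq F.$$
Therefore $f(x)=c\le b$, as required.

**Necessity of strong sequentiality.**
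Suppose that one of the last four implications holds over $\mathcal X$. By (∗), $\mathcal X$ is sequential. To obtain a contradiction, let $Z=\overline{L(\mathbf A)}$ and $x\in\operatorname{adh}\mathbf A\setminus Z$.

For each $n$, we have $x\in\overline{A_n\setminus Z}$, so there is a countable $C_n\subseteq A_n\setminus Z$ with $x\in\overline{C_n}$. Put $B_n=\bigcup_{k\ge n}C_k\subseteq A_n\setminus Z$. This tower is free, because $\bigcap_nA_n\subseteq Z$. Moreover, $x\in\operatorname{adh}\mathbf B$ and $L(\mathbf B)\subseteq Z$. Lemma 4.2 gives a function that is `LM` everywhere but not `QRGI`. By (2.1), it refutes all four implications.

**(`SDSC`) ⇒ (`DSC`).**
Sufficiency follows from Section 4.1. For necessity, suppose that $x$ is not strongly Fréchet, and that either $\mathcal X$ is small or $x$ is Fréchet. Take $\mathbf B$ from Lemma 4.3 and define
$$f(z)=\begin{cases}1&z=x,\\2^{-n}&z\in B_n\setminus B_{n+1},\\0&\text{otherwise.}\end{cases}$$
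Along a sequence with strictly decreasing values, the values are positive and tend to $0$. Any limit of such a sequence therefore lies in $L(\mathbf B)$, where $f=0$. Thus $f$ is `SDSC` everywhere. However, $\mathbf D^0=\mathbf B$ for $c_n=2^{1-n}$, so $f$ is not `DSC` at $x$.

This completes the proof of Theorem 3.1. ∎

*Proof of Corollary 3.2.* In a strongly Fréchet space, $\overline A=A^s$ for all sets and $\operatorname{adh}\mathbf A=S(\mathbf A)=L(\mathbf A)$ for all towers. Propositions 2.1–2.3 give all fourteen implications. Conversely, (`SWLC`) ⇒ (`WLC`) makes every point Fréchet. The last construction then applies without smallness, and (`SDSC`) ⇒ (`DSC`) makes every point strongly Fréchet. ∎

### 4.3. Counter examples

*Proof of Theorem 3.3, item 1.* Let $\mathcal U$ be a non-principal, countably complete ultrafilter on a set $K$. Let $\mathcal X=K\cup\{x\}$, where the points of $K$ are isolated and the neighbourhoods of $x$ are the sets $U\cup\{x\}$, $U\in\mathcal U$. This space is regular and Hausdorff. No countable set belongs to $\mathcal U$, so $x\in\overline K\setminus K^s$.

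Let $f$ be arbitrary. For each rational $q$, one of $K\cap\{f<q\}$ and $K\cap\{f\ge q\}$ belongs to $\mathcal U$. Intersecting these choices gives a set $U\in\mathcal U$ on which $f$ is constant. Thus $f$ takes at most two values on $U\cup\{x\}$. For every $c$, this neighbourhood misses $D_n^c$ for large $n$. Hence $f$ is `DSC` at $x$, and trivially at all other points. By (2.1), it is also `QRGI` and `TWLC`. If there is no measurable cardinal, every space is small, and Theorem 3.1 applies. ∎

*Proof of Theorem 3.3, item 2.* Write $u\subseteq^*P$ if $u\setminus P$ is finite, and let $\mathfrak c=2^{\aleph_0}$. We use the ZFC theorem that there is an infinite, completely separable, almost disjoint family, which need not be maximal (see [5, 6]). It provides an infinite family $\mathcal F$ of infinite subsets of $\mathbb N$, with pairwise finite intersections, that has the following property. Call $P\subseteq\mathbb N$ *large* if it has infinite intersection with infinitely many members of $\mathcal F$. Then for every large $P$, some $u\in\mathcal F$ satisfies $u\subseteq^*P$.

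*Step 1: a colouring of $\mathcal F$.* Let $(P_n)$ be a tower of large sets. We claim that $\mathfrak c$ many $u\in\mathcal F$ satisfy $u\subseteq^*P_n$ for all $n$.

Choose distinct $u_n\in\mathcal F$ with $u_n\cap P_n$ infinite. Then choose infinite sets
$$v_n\subseteq(u_n\cap P_n)\setminus\bigcup_{j<n}u_j$$
with $u_n\setminus v_n$ infinite. The $v_n$ are pairwise disjoint. For infinite $J\subseteq\mathbb N$, the set $Q_J=\bigcup_{n\in J}v_n$ is large, so there is a $w_J\in\mathcal F$ with $w_J\subseteq^*Q_J$.

Since $u_n\cap Q_J\subseteq^*v_n$, we have $w_J\neq u_n$ for all $n$. Hence $w_J$ meets each $v_n$ in a finite set. It follows that $w_J\subseteq^*P_n$ for all $n$, and that $w_J\ne w_{J'}$ when $J\cap J'$ is finite. There are $\mathfrak c$ infinite sets $J$ with pairwise finite intersections, which proves the claim.

There are only $\mathfrak c$ pairs consisting of a tower of large sets and a number $k\in\mathbb N$. By transfinite recursion, assign to each pair a different $u$ as in the claim, and give it the colour $k$. Give the remaining members the colour $1$. We obtain $\gamma:\mathcal F\to\mathbb N$ such that:

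(∗∗) *For every tower $(P_n)$ of large sets and every $k$, some $u$ with $\gamma(u)=k$ satisfies $u\subseteq^*P_n$ for all $n$.*

*Step 2: the space.* Let $\mathcal Y$ be the disjoint union $\mathbb N\cup\mathcal F\cup\{p\}$. Declare $O\subseteq\mathcal Y$ open iff

- $u\subseteq^*O\cap\mathbb N$ for every $u\in O\cap\mathcal F$, and
- if $p\in O$, then $\gamma$ is bounded on $\mathcal F\setminus O$.

The singletons in $\mathbb N$ and the sets $K_u=\{u\}\cup u$ are open and closed. They separate points, so $\mathcal Y$ is Hausdorff. Every point other than $p$ has a countable neighbourhood base.

Each infinite subset of $u$, when enumerated, converges to the point $u$. Each sequence in $\mathcal F$ along which $\gamma\to\infty$ converges to $p$. Hence the complement of a sequentially closed set satisfies both conditions above, and $\mathcal Y$ is sequential.

*Step 3: property (T).* Only $p$ needs checking. Let $p\in\operatorname{adh}\mathbf A$. Splitting the tower into three, we may assume that $A_1$ lies in $\{p\}$, in $\mathcal F$, or in $\mathbb N$. The first case is trivial. In the second, $\gamma$ is unbounded on each $A_n$, so $p\in L(\mathbf A)$.

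In the third case, each $A_n$ is large. Otherwise, $A_n$ together with the finitely many $u$ that meet it infinitely would form a closed set missing $p$. By (∗∗), $L(\mathbf A)$ contains members of $\mathcal F$ of every colour. Thus $p\in\overline{L(\mathbf A)}$, and $\mathcal Y$ is strongly sequential.

*Step 4: the function.* Define
$$g(z)=\begin{cases}1-2^{-\gamma(z)}&z\in\mathcal F,\\1&z\in\mathbb N,\\2&z=p.\end{cases}$$
Every point other than $p$ is a local minimizer, so $g$ is `LM` there.

Let $z_j\to p$ with decreasing values. The range of $g$ is well ordered, so the values are eventually equal to some $c$. We cannot have $c<1$, because each colour class is closed. Suppose that $c=1$, and let $P\subseteq\mathbb N$ be the range of a tail of the sequence. If $P\cap u$ is infinite for some $u$, then infinitely many terms lie in the closed set $K_u$. Otherwise, $P$ itself is closed. Both cases contradict $z_j\to p$. Thus $c=2$, and $g$ is `LM` at $p$. On the other hand, $\gamma$ is unbounded, so $p\in\overline{\mathbb N}=\overline{\{g=1\}}$.

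Finally, let $\mathcal X=\mathcal Y\times\mathbb N$, with the second factor discrete, and put $f(z,j)=g(z)/j$. This topological sum is Hausdorff and strongly sequential, and $f$ is `LM` with $m=0$. For every $j$,
$$(p,j)\in\overline{\{f=1/j\}},\qquad f(p,j)=2/j.$$
By Proposition 2.2, no $a>0$ witnesses `UBLSCA`. ∎

*Proof of Proposition 3.4.* The displayed implications follow from the definitions and the inclusions $L(\mathbf A)\subseteq S(\mathbf A)\subseteq\operatorname{adh}\mathbf A$. Five classical small regular spaces exclude all others.

1. The sequential fan is Fréchet but not (T). Let $A_n$ be the union of the spines with index at least $n$, without the apex. Then $L(\mathbf A)=\emptyset\ne\operatorname{adh}\mathbf A$.
2. The Arens space is sequential but not (W). Let $A_n$ consist of the isolated points in the columns with index at least $n$. Then $S(\mathbf A)=\emptyset\neq\operatorname{adh}\mathbf A$.
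3. The one-point compactification of the Isbell–Mrówka space of a maximal almost disjoint family is sequential and sequentially compact (cf. [3]). It is therefore strongly sequential. Its point at infinity lies in $\overline{\mathbb N}\setminus\mathbb N^s$ and is not sequentially isolated, so (R) fails.
4. The ordinal space $[0,\omega_1]$ is sequentially compact, hence (T), but it is not sequential.
5. Every point of $\beta\mathbb N$ is sequentially isolated, so this space is (R) but not sequential. The tails of $\mathbb N$ show that it is not (W). ∎

### 4.4. Implications in the weak topology

*Proof of Corollary 3.5.* The case $E=\{0\}$ is trivial. Suppose first that $E\ne\{0\}$ contains no copy of $\ell^1$. By a theorem of Schlüchtermann and Wheeler [15] (see [4, thm 1.8]), the closed balls of such a space are Fréchet in the weak topology. We show that $\mathcal X$ is strongly Fréchet by the translation argument that Nyikos [14] used for topological groups.

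Let $\mathbf A$ be a tower in $\mathcal X$ and $x\in\operatorname{adh}\mathbf A$. Choose a unit vector $v$ and $\varphi\in E^*$ with $\varphi(v)=1$. Put
$$C_n=\Big\{z+\frac vn: z\in A_n,\ |\varphi(z-x)|<\frac1{2n}\Big\}\subseteq2\mathcal X.$$
Then $x+v/n\in\overline{C_n}$, so $x\in\overline{\bigcup_nC_n}$. Hence some sequence $z_k+v/n_k\in C_{n_k}$ converges weakly to $x$. Since
$$\varphi\Big(z_k+\frac v{n_k}-x\Big)>\frac1{2n_k},$$
we have $n_k\to\infty$. Thus $z_k\to x$ and $x\in L(\mathbf A)$. Theorem 3.1 and Corollary 3.2 give the first claim.

Now suppose that $E$ contains $\ell^1$. Take a sequence $(e_i)$ equivalent to the unit vector basis of $\ell^1$, with $\|e_i\|\le1/2$. As in [4, prop 4.1], consider
$$A=\{e_i-e_j:i<j\}\subseteq\mathcal X.$$
Any finitely many functionals map $(e_i)$ to a bounded sequence in a Euclidean space, which has arbitrarily close pairs of terms. Hence $0\in\overline A\setminus A$. The set $A$ is uniformly separated in norm. By Schur's theorem, every weakly convergent sequence in $A$ is therefore eventually constant.

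Enumerate $A$ without repetition and let $\mathbf A$ be the tower of its tails. Each sublevel set of $f_{\mathbf A}$ is $\mathcal X$ or a subset of $A$, so $f_{\mathbf A}$ is `SLSC` everywhere. Since $\mathbf A$ is free and $0\in\operatorname{adh}\mathbf A$, it is not `TWLC` at $0$. By (2.1), this one function satisfies all thirteen sequential conditions and none of the topological ones.

Finally, $0$ is not Fréchet, and $e_1/n\to0$ shows that it is not sequentially isolated. By Theorem 3.1, (`QRGI`) ⇒ (`SQRGI`) also fails, both at $0$ and over $\mathcal X$. ∎

## Appendix

The earlier results closest to Table 1 are listed below. Attributions in items 1–5 follow [20].

1. Under $N_1$, `SLPC` implies `LPC`: [11, prop 2.3]. The level set descriptions in [10, prop 2.1] and [11, prop 2.1] immediately extend the global statement to sequential spaces.
2. Under $N_1$, `SLQC` implies `LQC`: due to Scalzo; see [20, sec 4.1].
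3. Under $N_1$, `STWLC` implies `TWLC`: [9, prop 2.1].
4. Under $N_1$, `ISLSC` implies `BSLSCA`, and this fails for a weak topology: [1, thm 3.4 and ex 3.7(c)].
5. For the countable complement topology, `SLSC` does not imply `TWLC`: [10, ex 2.3].
6. On a quotient of countably many lines, `LM` does not imply `STWLC`. On a product with a countable complement factor, `QRGI` does not imply `SQRGI`: [20, sec 4.3].
7. The remaining $N_1$ implications: [20, secs 4.1 and 4.2].
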